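\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{thmtools,thm-restate}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqL}{\stackrel{\mathscr{L}}{=}}
\newcommand{\jb}{{\bar{\jmath}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Using the Size of an Exponential Histogram to Recover the
Distribution of Its Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponential histogram of $n$ i.i.d.\ values spans a random number of
bins. \citet{L24} finds the law of this size for exponential and Pareto
data, and observes that $\mathrm{Pareto}(1,1)$ and $\mathrm{Uniform}(0,1)$
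give the same law for every $n$. We ask which other coincidences of this
kind exist. We prove that, whenever size grows without bound, its laws
determine the data distribution up to $X\mapsto cX$ and $X\mapsto c/X$.
Equivalently, every unbounded random variable is determined, up to shift
and sign, by the laws of its sample ranges. We assume no density, no
moments, and no regularity of the tails. Any set of sample sizes with
$\sum1/n=\infty$ suffices, and no finite set does. Unboundedness cannot be
dropped: a continuum of essentially different bounded distributions share
all of their size laws, although log-symmetric and log-unimodal
distributions are always determined. On a randomly shifted grid, mean
occupancy carries the same information as size.
\end{abstract}

\section{Introduction\label{sec:intro}}

An organization that keeps its measurements private may still report how
much memory their summaries use. For some summaries that number depends on
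the data. We study how much it can reveal when the summary is an
exponential histogram.

Fix $\rho>1$. An exponential histogram counts how many of the positive
values $X_1,\ldots,X_n$ land in each bin $(\rho^{k-1},\rho^k]$,
$k\in\mathbb{Z}$, and uses the counts to estimate quantiles with a relative
error guarantee (\citet{MRL19}). Throughout, the $X_i$ are independent
copies of $X>0$. We put $Y\coloneqq\log X$ and write
$W_n\coloneqq Y_{(n)}-Y_{(1)}$ for the range of the logged sample.
\citet{L24} measures memory by the \emph{size} $S_n$, and analyzes its
unrounded version $M_n$:
\[
S_n\coloneqq\lceil\log_\rho X_{(n)}\rceil-\lceil\log_\rho X_{(1)}\rceil+1,
\qquad M_n\coloneqq\frac{W_n}{\log\rho}+1 .
\]
That paper records two things that size cannot see. The law of $M_n$ under
$\mathrm{Exp}(\lambda)$ sampling is free of $\lambda$, and heavy-tailed
$\mathrm{Pareto}(1,1)$ data produce the same sizes as
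$\mathrm{Uniform}(0,1)$ data. Both facts come from symmetries: $M_n$ is
unchanged when we rescale the data or take reciprocals. Is there anything
else that size cannot see?

\subsection{Twins\label{subsec:twins}}

Let $Y$ and $\tilde Y$ be real random variables; a tilde marks any object
built from $\tilde Y$. We call $Y$ and $\tilde Y$
\begin{align*}
\textit{twins} &\iff W_n\eqL\tilde W_n\text{ for all }n\geq2,\\
\textit{congruent} &\iff \tilde Y\eqL c+Y\text{ or }\tilde Y\eqL c-Y,
\text{ for some }c\in\R,
\end{align*}
where $\eqL$ is equality in law. Congruent variables are twins, and our
question concerns the converse. It can fail. The mass functions
\begin{equation}
\tfrac19(1,3,2,1,2)\quad\text{and}\quad\tfrac19(2,3,1,2,1)
\label{eq:five}
\end{equation}
on five consecutive integers belong to twins (Proposition \ref{prop:gaps}).
Our main result says that such failures are confined to histograms that
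stop growing. Call $Y$ \emph{unbounded} if its support is unbounded on at
least one side, which is the same as $M_n\to\infty$ almost surely.

\begin{theorem}\label{thm:main}
Let $Y$ be unbounded, let $\tilde Y$ be arbitrary, and let
$\mathcal{N}\subset\{2,3,\ldots\}$ satisfy
$\sum_{n\in\mathcal{N}}1/n=\infty$. If $W_n\eqL\tilde W_n$ for all
$n\in\mathcal{N}$, then $Y$ and $\tilde Y$ are congruent.
\end{theorem}

\subsection{Our Contributions\label{subsec:contributions}}

For an integrable parent distribution, the expected sample maxima determine
the parent (\citet{H53}), and by M\"untz's theorem it is enough to know them
along a set of sample sizes with $\sum1/n=\infty$ (\citet{HS94}). Expected
ranges carry less information: every sequence of expected ranges is also
that of a symmetric variable (\citet{P17}). They therefore say nothing about
skewness. Work on the \emph{laws} of differences of order statistics has
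centered on characterizing particular parents, above all the exponential
(\citet{PR70,RRR97}). \citet{R72} shows that a non-exponential parent can
give $W_2$ an exponential law.

Econometricians meet Rossberg's example as an obstacle to identifying
auction models from differences of bids (\citet{AH02}). They get around it
by using the \emph{joint} law of two order statistics observed with a common
random shift. \citet{CLX24} do this for exponentially decaying densities
with a finite endpoint, and \citet{Lu26} for densities with regular,
thinner-than-Gaussian tails. Those theorems need only one $n$, so ours does
not contain them. We share with them the idea of looking at extreme events,
and with \citet{Lu26} the use of very large differences.

On the discrete side, \citet{ADMOP15} reconstruct a string from the
compositions of its substrings. In our language they treat parents with
finitely many equally weighted atoms. Their polynomial criterion is the
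discrete form of Lemma \ref{lem:increments}. Our bounded counterexamples
adapt their interleaving construction, and (\ref{eq:five}) is their
eight-bit example in disguise. Lemma \ref{lem:increments} also shows that
ours is a planar phase retrieval problem, akin to the covariogram problem
for convex bodies (\citet{AB09}), but with no convexity or compactness
available.

To our knowledge, Theorem \ref{thm:main} is the first result that recovers
a general asymmetric parent from its ranges alone. Section
\ref{sec:increments} restates the problem in terms of quantile functions.
Section \ref{sec:unbounded} proves Theorem \ref{thm:main}, with a separate
argument for each of three tail weights, and applies it to $S_n$. Section
\ref{sec:bounded} treats bounded $Y$, section \ref{sec:occupancy} treats
occupancy, and section \ref{sec:conclusions} lists what remains open. Longer
proofs are deferred to the appendices.

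\section{Increments\label{sec:increments}}

Let $Q:(0,1)\to\R$ be the quantile function of $Y$, and define
\[
\Phi(\xi,\eta)\coloneqq\int_0^1e^{i\xi(u-1/2)+i\eta Q(u)}\,du .
\]

\begin{restatable}{lemma}{lemincrements}\label{lem:increments}
For $\mathcal{N}$ as in Theorem \ref{thm:main}, the following are
equivalent.
\begin{enumerate}
\item $W_n\eqL\tilde W_n$ for all $n\in\mathcal{N}$.
\item For each $0<h<1$, the functions $u\mapsto Q(u+h)-Q(u)$ and
$u\mapsto\tilde Q(u+h)-\tilde Q(u)$ have the same distribution under
Lebesgue measure on $(0,1-h)$.
\item $|\Phi|=|\tilde\Phi|$ on $\R^2$.
\item $Y$ and $\tilde Y$ are twins.
\end{enumerate}
\end{restatable}
\begin{proof}
We use M\"untz's theorem, as \citet{HS94} do; see Appendix
\ref{app:increments}.
\end{proof}

Two variables have four tails between them, and we treat all four alike.
From now on the index $j\in\{1,2,3,4\}$ refers to Table
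\ref{tab:conventions}. Each $Q_j$ is nondecreasing and has the law of $Z_j$
under Lebesgue measure. The table uses
\[
m(u)\coloneqq\frac{Q(u)-Q(1-u)}{2},\qquad
d(u)\coloneqq\frac{Q(u)+Q(1-u)}{2},
\]
the odd and even parts of $Q$ about $1/2$. The function $m$ measures spread
and $d$ measures skewness. Replacing $Y$ with $c\pm Y$ fixes $m$ and turns
$d$ into $c\pm d$. Identities and linear relations between functions on
$(0,1)$ are meant almost everywhere.

\begin{table}[t]
\centering
\begin{tabular}{c|cccc}
$j$ & $1$ & $2$ & $3$ & $4$\\ \hline
\textsc{Variable} $Z_j$ & $Y$ & $-Y$ & $\tilde Y$ & $-\tilde Y$\\
\textsc{Quantile} $Q_j$ & $m+d$ & $m-d$ & $\tilde m+\tilde d$ &
$\tilde m-\tilde d$\\
\textsc{Partner} $\jb$ & $2$ & $1$ & $4$ & $3$\\
\textsc{Sign} $\epsilon_j$ & $+1$ & $+1$ & $-1$ & $-1$
\end{tabular}
\caption{Notation for the four tails. Here $Q_1(u)=Q(u)$ and
$Q_2(u)=-Q(1-u)$.}
\label{tab:conventions}
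\end{table}

For Borel $\phi:[0,\infty)\to[0,\infty)$ and $0<h<1$, let
\[
J_j(\phi,h)\coloneqq\int_0^{(1-h)/2}
\phi\bigl(Q_j(1-s)+Q_\jb(h+s)\bigr)\,ds .
\]
Cut $(0,1-h)$ at its midpoint, and put $u=1-h-s$ on the right half and $u=s$
on the left half. This gives
\[
I(\phi,h)\coloneqq\int_0^{1-h}\phi\bigl(Q(u+h)-Q(u)\bigr)\,du
=J_1(\phi,h)+J_2(\phi,h).
\]
By Lemma \ref{lem:increments}, twins therefore satisfy
\begin{equation}
J_1(\phi,h)+J_2(\phi,h)=J_3(\phi,h)+J_4(\phi,h)
\quad\text{for all }\phi\text{ and }h.\label{eq:master}
\end{equation}

\begin{restatable}{lemma}{lemspread}\label{lem:spread}
Twins have $m=\tilde m$.
\end{restatable}
\begin{proof}
For integrable $Y$ this already follows from the expected ranges
(\emph{cf.}\ \citet{P17}). Appendix \ref{app:increments} covers every $Y$ by
truncation.
\end{proof}

The difficulty is to recover $d$. Either of two pointwise relations will do.

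\begin{restatable}{lemma}{lemfinish}\label{lem:finish}
Twins $Y$ and $\tilde Y$ are congruent if
\begin{enumerate}
\item $|d-c|=|\tilde d-\tilde c|$ for some constants $c$ and $\tilde c$; or
\item the functions $1$, $d$, and $\tilde d$ are linearly dependent.
\end{enumerate}
\end{restatable}
\begin{proof}
See Appendix \ref{app:increments}.
\end{proof}

\section{Unbounded Size\label{sec:unbounded}}

Here is the idea behind Theorem \ref{thm:main}. With $h$ fixed, the
increment $Q_j(1-s)+Q_\jb(h+s)$ can be huge only if $s$ is tiny. Huge
increments thus consist of a tail of $Y$ displaced by nearly $Q_\jb(h)$, and
the tail acts as a ruler against which to measure $Q_\jb(h)$. The ruler is
itself unknown, may be very irregular, and may differ between $Y$ and
$\tilde Y$. How we read it depends on
\[
\theta\coloneqq\sup\{t\geq0:\E e^{t|Y|}<\infty\}\in[0,\infty].
\]
Twins share the same $\theta$, because
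\begin{equation}
\E e^{tY}\,\E e^{-tY}=\E\cosh(tW_2).\label{eq:cosh}
\end{equation}
We name each setting after familiar laws of $X$ that belong to it.

\subsection{The Lognormal Setting}

\begin{restatable}{proposition}{proplight}\label{prop:light}
Unbounded twins with $\theta=\infty$ are congruent.
\end{restatable}
\begin{proof}
Appendix \ref{app:unbounded} takes $\phi(x)=e^{tx}$ in (\ref{eq:master}) and
sends $t\to\infty$.
\end{proof}

\subsection{The Exponential and Pareto Setting}

Data from $\mathrm{Exp}(\lambda)$ have $\theta=1$, and data from
$\mathrm{Pareto}(\nu,\beta)$ have $\theta=\beta$.

\begin{restatable}{proposition}{propmiddle}\label{prop:middle}
Twins with $0<\theta<\infty$ are congruent.
\end{restatable}
\begin{proof}
Appendix \ref{app:unbounded} tests (\ref{eq:master}) against slowly
modulated versions of $e^{\theta x}$.
\end{proof}

In particular, the coincidences noted by \citet{L24} are the only ones for
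his two families. The laws of $M_n$ under $\mathrm{Exp}(\lambda)$ are shared
only by exponential variables and their reciprocals. Those under
$\mathrm{Pareto}(\nu,\beta)$ are shared only by the variables
$cU^{\pm1/\beta}$, for $c>0$ and $U\sim\mathrm{Uniform}(0,1)$.

\subsection{The Log-Cauchy Setting}

The case $\theta=0$ is the delicate one. A bounded displacement may now
leave the tail unchanged to first order, so the previous two arguments yield
nothing. We instead turn (\ref{eq:master}) into a linear system for the four
tail functions, with a quadratic error, and extract its second-order term.

\begin{restatable}{proposition}{propheavy}\label{prop:heavy}
Twins with $\theta=0$ are congruent.
\end{restatable}
\begin{proof}
See Appendix \ref{app:unbounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:increments}, $Y$ and $\tilde Y$ are twins. One of
Propositions \ref{prop:light}--\ref{prop:heavy} then applies.
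\end{proof}

Since the theorem allows atoms, it also covers the integer size that an
implementation would report, at a single value of $\rho$.

\begin{corollary}\label{cor:integer}
Let $p_k\coloneqq\Pr(\rho^{k-1}<X\leq\rho^k)$ be positive for infinitely
many $k$. If $S_n\eqL\tilde S_n$ for all $n\in\mathcal{N}$, then there is an
integer $l$ such that either $\tilde p_k=p_{l+k}$ for all $k$, or
$\tilde p_k=p_{l-k}$ for all $k$.
\end{corollary}
\begin{proof}
$S_n-1$ is the sample range of the unbounded variable
$\lceil\log_\rho X\rceil$.
\end{proof}

Infinitely many sample sizes are needed.

\begin{restatable}{proposition}{propfinite}\label{prop:finite}
For each $N\geq2$ there are unbounded, non-congruent $Y$ and $\tilde Y$ with
$W_n\eqL\tilde W_n$ for all $2\leq n\leq N$.
\end{restatable}
\begin{proof}
This is essentially Proposition 2.5 of \citet{JK03} on higher-order
autocorrelations. Appendix \ref{app:unbounded} gives an explicit example.
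\end{proof}

\section{Bounded Size\label{sec:bounded}}

A bounded variable has no tail to measure against. The most common shapes
are nonetheless determined, again with no assumption on $\tilde Y$. We call
$Y$ \emph{unimodal} if its distribution function is convex to the left of
some point and concave to the right of it.

\begin{restatable}{proposition}{propunimodal}\label{prop:unimodal}
If $Y$ is unimodal, or symmetric about a point, then every twin of $Y$ is
congruent to $Y$.
\end{restatable}
\begin{proof}
The main step is that ranges detect unimodality; see Appendix
\ref{app:bounded}.
\end{proof}

Gaps in the support allow a very different outcome.

\begin{restatable}{proposition}{propgaps}\label{prop:gaps}
Let $A,A_0,A_1,\ldots$ be i.i.d.\ uniform on $\{0,1,3\}$.
\begin{enumerate}
\item If $T\in[0,1]$ is independent of $A$ and has nonzero third cumulant,
then $A+T$ and $A+1-T$ are non-congruent twins.
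\item The variables $A_0+\sum_{k\geq1}\sigma_k4^{-k}A_k$, indexed by the
sequences $\sigma_k\in\{-1,1\}$, are all twins, and no two are congruent.
\end{enumerate}
\end{restatable}
\begin{proof}
The transform $\Phi$ factors; see Appendix \ref{app:bounded}.
\end{proof}

Taking $T\sim\mathrm{Bernoulli}(2/3)$ gives (\ref{eq:five}). Taking $T$ with
a smooth density supported in $(0,1)$ gives twins with smooth densities.

\section{Occupancy\label{sec:occupancy}}

A sparse implementation stores only the $K_n$ occupied bins. Suppose that
the grid is shifted at random, so that its bins are
$(\rho^{k-1+U},\rho^{k+U}]$ with $U\sim\mathrm{Uniform}(0,1)$ independent of
the data. Mean size cannot see skewness. Mean occupancy can, if we vary
$\rho$.

\begin{proposition}\label{prop:occupancy}
We have $\E K_n=\E\tilde K_n$ for all $n\geq2$ and $\rho>1$ if and only if
$Y$ and $\tilde Y$ are twins. For unbounded $Y$, this happens if and only if
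they are congruent.
\end{proposition}
\begin{proof}
Let $b\coloneqq\log\rho$, $p(x)\coloneqq\Pr(x<Y\leq x+b)$, and
$W_1\coloneqq0$. The set of $x$ for which $(x,x+b]$ covers a sample of size
$k$ has length $(b-W_k)_+$, so
$\int p^k=\E(b-W_k)_+=\int_0^b\Pr(W_k\leq w)\,dw$. Averaging over $U$,
\[
b\,\E K_n=\int_\R\bigl\{1-(1-p(x))^n\bigr\}dx
=\sum_{k=1}^n(-1)^{k-1}\binom nk\int_0^b\Pr(W_k\leq w)\,dw .
\]
This system is triangular, so the mean occupancies and the laws of the $W_k$
determine each other. Theorem \ref{thm:main} gives the last claim.
\end{proof}

\section{Conclusions\label{sec:conclusions}}

\begin{table}[t]
\centering
\begin{tabular}{l|l|c|l}
$Y=\log X$ & \textsc{Observed} & \textsc{Determined} & \textsc{Result}\\
\hline
unbounded & $M_n$, $n\in\mathcal{N}$ & yes & Theorem \ref{thm:main}\\
unbounded & $M_n$, $n\leq N$ & not always & Prop.\ \ref{prop:finite}\\
unbounded & $\E K_n$, all $n,\rho$ & yes & Prop.\ \ref{prop:occupancy}\\
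unimodal or symmetric & $M_n$, $n\in\mathcal{N}$ & yes &
Prop.\ \ref{prop:unimodal}\\
bounded & $M_n$, all $n$ & not always & Prop.\ \ref{prop:gaps}
\end{tabular}
\caption{When memory use determines the law of $X$ up to scale and
inversion. Observing $M_n$ means knowing its law, and
$\sum_{n\in\mathcal{N}}1/n=\infty$.}
\label{tab:summary}
\end{table}

Table \ref{tab:summary} collects our answers. Size depends on only two
observations, so one might expect it to describe only the tails. In fact, a
single unbounded tail of $Y$, however light or irregular, lets the laws of
size expose every atom, gap, and mode of the data.

Three questions remain. First, each bounded counterexample above has a gap
in its support, and we do not know whether a bounded variable supported on
an interval can have a non-congruent twin. Second, we do not know whether
every infinite set of sample sizes suffices in Theorem \ref{thm:main}.
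Third, our results concern exact laws, and do not say how many observed sizes
an accurate estimate would take.

\appendix

\section{Proofs for Section \ref{sec:increments}\label{app:increments}}

\lemincrements*
\begin{proof}
The minimum and maximum of $n$ uniform variables have joint density
$n(n-1)(v-u)^{n-2}$ on $0<u<v<1$. Hence, for bounded continuous $\phi\geq0$
and independent uniform $U$ and $V$,
\begin{align}
\E\phi(W_n)&=n(n-1)\int_0^1h^{n-2}I(\phi,h)\,dh\label{eq:moments}\\
&=\binom n2\E\bigl[|V-U|^{n-2}\phi(|Q(V)-Q(U)|)\bigr].\label{eq:pair}
\end{align}

$1\Rightarrow2$. M\"untz's theorem says that the powers $h^k$, for $k$ in a
set of positive integers with $\sum1/k=\infty$, span a dense subspace of
$L^2(0,1)$ (\citet{BE95}, \S4.2). So (\ref{eq:moments}) gives
$I(\phi,h)=\tilde I(\phi,h)$ for almost every $h$. Quantile functions have
countably many jumps, so both sides are continuous in $h$ by dominated
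convergence. Equality thus holds for all $h$ and all such $\phi$.

$2\Rightarrow3$. We have
$|\Phi|^2=2\int_0^1\int_0^{1-h}\cos(\xi h+\eta\{Q(u+h)-Q(u)\})\,du\,dh$.

$3\Rightarrow4$. The function $|\Phi|^2$ is the characteristic function of
$(V-U,Q(V)-Q(U))$. Now use (\ref{eq:pair}). Finally, $4\Rightarrow1$ is
immediate.
\end{proof}

\lemspread*
\begin{proof}
Let $\phi_w(x)\coloneqq\min(x,w)$ and $0<h<h'<1$. For $s<(1-h')/2$, the
integrands of $J_j(\phi_w,h)$ and $J_j(\phi_w,h')$ differ by at most
$|Q_\jb(h+s)-Q_\jb(h'+s)|$, which is bounded. For larger $s$ the integrand
of $J_j(\phi_w,h)$ is bounded uniformly in $w$. As $w\to\infty$, dominated
convergence and $Q_1+Q_2=2m$ give
\begin{align*}
I(\phi_w,h)-I(\phi_w,h')\to{}&
2\int_0^{(1-h')/2}\{m(h+s)-m(h'+s)\}\,ds\\
&+2\int_{(1-h')/2}^{(1-h)/2}\{m(1-s)+m(h+s)\}\,ds
=2\int_h^{h'}m .
\end{align*}
The left side is the same for twins, so $\int_h^{h'}m=\int_h^{h'}\tilde m$
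for all $h<h'$.
\end{proof}

\lemfinish*
\begin{proof}
1. Shift the variables so that $c=\tilde c=0$. By Lemma \ref{lem:spread},
$\{Q_1(u),Q_2(u)\}=\{Q_3(u),Q_4(u)\}$ for almost every $u$. Let $\Phi_j$ be
$\Phi$ with $Q_j$ in place of $Q$. Then $\Phi_1+\Phi_2=\Phi_3+\Phi_4$. On
$\R^2$ we have $\Phi_2=\overline{\Phi_1}$ and $\Phi_4=\overline{\Phi_3}$, so
Lemma \ref{lem:increments} gives $\Phi_1\Phi_2=\Phi_3\Phi_4$. Therefore
\[
(\Phi_3-\Phi_1)(\Phi_3-\Phi_2)=0\quad\text{on }\R^2 .
\]
For fixed $\eta$ both factors are entire in $\xi$, so one of them vanishes
for all $\xi$. That is, $e^{i\eta Q_3}=e^{i\eta Q_j}$ for some
$j=j(\eta)\in\{1,2\}$. One value of $j$ occurs along a sequence
$\eta_k\downarrow0$. For this $j$, almost everywhere,
$Q_3-Q_j\in\bigcap_k(2\pi/\eta_k)\mathbb{Z}=\{0\}$.

2. After exchanging the variables if necessary, and shifting $\tilde Y$, we
have $\tilde d=\alpha d$ with $|\alpha|\leq1$. If $|\alpha|=1$, part 1
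applies. Otherwise take $\phi(x)=e^{-x}$ in (\ref{eq:master}). With
$D\coloneqq d(s)-d(h+s)$, it reads
\[
\int_0^{(1-h)/2}e^{-m(1-s)-m(h+s)}\{\cosh D-\cosh(\alpha D)\}\,ds=0 .
\]
The integrand is positive unless $D=0$. So $d(s)=d(v)$ for almost every pair
$0<s<v<1/2$. Since $d$ is even about $1/2$, it is constant. Then $\tilde d$
is constant too, and part 1 applies.
\end{proof}

\section{Proofs for Section \ref{sec:unbounded}\label{app:unbounded}}

We use $m=\tilde m$ without further comment. In the first two proofs, $h$ is
a point at which all four $Q_j$ are continuous, and $0<\tau<(1-h)/2$.

\proplight*
\begin{proof}
For $t>0$ let $\Lambda_j(t)\coloneqq t^{-1}\log\E e^{tZ_j}$ and
$\Lambda\coloneqq\max_j\Lambda_j$. Unboundedness gives
$\Lambda(t)\to\infty$ as $t\to\infty$, and (\ref{eq:cosh}) gives
$\Lambda_1+\Lambda_2=\Lambda_3+\Lambda_4$. Along some sequence $t\to\infty$
we have $\Lambda_j-\Lambda\to c_j\in[-\infty,0]$ for each $j$. Then
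$\max_jc_j=0$ and $c_1+c_2=c_3+c_4$.

Take $\phi(x)=e^{tx}$. Since $e^{tQ_j(1-s)}$ is nonincreasing in $s$ and has
integral $e^{t\Lambda_j}$ over $(0,1)$,
\[
\frac{1-h}{2}\,e^{t\{\Lambda_j+Q_\jb(h)\}}\leq J_j(\phi,h)
\leq e^{t\{\Lambda_j+Q_\jb(h+\tau)\}}
+e^{t\{Q_j(1-\tau)+Q_\jb((1+h)/2)\}},
\]
where the upper bound separates $s<\tau$ from $s\geq\tau$. As
$\Lambda\to\infty$ and $\tau$ is arbitrary,
$t^{-1}\log J_j(\phi,h)-\Lambda\to c_j+Q_\jb(h)$ along our sequence. We
insert this in (\ref{eq:master}) and subtract $m(h)$ to get
\[
\max(c_1-d,\,c_2+d)=\max(c_3-\tilde d,\,c_4+\tilde d).
\]
If $c_1+c_2=c_3+c_4$ is finite, this says
$|d-\frac{c_1-c_2}2|=|\tilde d-\frac{c_3-c_4}2|$. Otherwise each side
contains an infinite $c_j$. Both sides are finite because $\max_jc_j=0$, so
each has exactly one finite term, and $1,d,\tilde d$ are linearly dependent.
Lemma \ref{lem:finish} covers both cases.
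\end{proof}

\propmiddle*
\begin{proof}
For $k\geq1$ put $\delta_k\coloneqq\theta/(k+1)$ and
\[
\ell_k(x)\coloneqq\min(e^{\delta_kx},L_ke^{-\delta_kx}),\quad
\psi_k(x)\coloneqq e^{\theta x}\ell_k(x),\quad
a_k\coloneqq\sum_j\E\psi_k(Z_j).
\]
By the definition of $\theta$, $a_k$ is finite for every $L_k\geq1$ and
tends to infinity with $L_k$. Choose $L_k$ so that $a_k\geq k$. The function
$\log\ell_k$ is $\delta_k$-Lipschitz, $\psi_k$ is increasing, and
$\psi_k(x)\leq e^{2\theta|x|}$. Pass to a subsequence along which
$\E\psi_k(Z_j)/a_k\to c_j\geq0$ for each $j$. Then $\sum_jc_j=1$.

Compare $J_j(\psi_k,h)$ with
$\E\psi_k(Z_j)=\int_0^1\psi_k(Q_j(1-s))\,ds$. In both integrals the part
$s\geq\tau$ is bounded in $k$. For $s<\tau$ the ratio of the integrands lies
between $e^{\theta Q_\jb(h)-C\delta_k}$ and
$e^{\theta Q_\jb(h+\tau)+C\delta_k}$, with $C$ depending only on $h$.
Sending $k\to\infty$ and then $\tau\to0$ gives
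$J_j(\psi_k,h)/a_k\to c_je^{\theta Q_\jb(h)}$. So (\ref{eq:master}) yields
\begin{equation}
c_2e^{\theta Q_1}+c_1e^{\theta Q_2}
=c_4e^{\theta Q_3}+c_3e^{\theta Q_4}\eqqcolon e^{\theta P}.
\label{eq:linear}
\end{equation}
The common value is positive since $\sum_jc_j=1$.

We claim that $c_1c_2=c_3c_4$. From $P\leq\max(Q_1,Q_2)$ we get
$\int_0^1\psi_k(P)\leq a_k$. If $c_\jb>0$, then
$P-Q_j\geq z_0\coloneqq\theta^{-1}\log c_\jb$, and so
\[
\bigl|e^{\theta Q_j}\ell_k(P)-\psi_k(Q_j)\bigr|
\leq\psi_k(P)\sup_{z\geq z_0}e^{-\theta z}(e^{\delta_k|z|}-1).
\]
The supremum tends to zero. Hence
$a_k^{-1}c_\jb\int_0^1e^{\theta Q_j}\ell_k(P)\to c_\jb c_j$, which also holds
trivially if $c_\jb=0$. Multiplying (\ref{eq:linear}) by $\ell_k(P)/a_k$ and
integrating now gives $2c_1c_2=2c_3c_4$.

Dividing (\ref{eq:linear}) by $e^{\theta m}$ leaves
$c_2e^{\theta d}+c_1e^{-\theta d}
=c_4e^{\theta\tilde d}+c_3e^{-\theta\tilde d}$. If $c_1c_2=c_3c_4>0$, this
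says $\cosh(\theta(d-c))=\cosh(\theta(\tilde d-\tilde c))$ for some $c$ and
$\tilde c$. If $c_1c_2=c_3c_4=0$, each side has exactly one nonzero term,
and $1,d,\tilde d$ are linearly dependent. Lemma \ref{lem:finish} covers
both cases.
\end{proof}

\propheavy*
\begin{proof}
Suppose that $Y$ and $\tilde Y$ are not congruent. Write
$\ip{\chi}{f}\coloneqq\int_0^1\chi f$. A \emph{test function} will mean a
$\chi\in C_c^\infty(0,1)$ that is even about $1/2$, extended by zero to
$\R$. Note that $\ip{\chi}{m}=0$.

\medskip\noindent\emph{Step 1: Test functions.}
A finite, linearly independent family of even, locally bounded functions on
$(0,1)$ has a dual family of test functions. By part 2 of Lemma
\ref{lem:finish}, $1,d,\tilde d$ are independent. We may assume that one of
the following holds:
\begin{enumerate}
\item[(i)] $1,d,\tilde d,d^2-\tilde d^2$ are linearly independent;
\item[(ii)] $d^2-\tilde d^2$ equals a constant $c>0$.
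\end{enumerate}
Indeed, if (i) fails, then $d^2-\tilde d^2$ is a linear combination of
$1,d,\tilde d$. Completing the squares and shifting $Y$ and $\tilde Y$ makes
it a constant $c$. Part 1 of Lemma \ref{lem:finish} rules out $c=0$, and
exchanging the variables changes the sign of $c$.

Let $\chi_0,\chi_1,\chi_2$ be dual to $1,d,\tilde d$. Choose $\chi_3$ with
\[
\ip{\chi_3}{d}=\ip{\chi_3}{\tilde d}=0,\qquad
\ip{\chi_3}{d^2-\tilde d^2}=1 .
\]
In case (i) we also require $\ip{\chi_3}{1}=0$. In case (ii) we take
$\chi_3=\chi_0/c$. Fix $a>0$ such that all four are supported in
$[3a,1-3a]$, and $B\geq1$ such that all $|Q_j|\leq B$ on $[a,1-a]$. With
$R_j(x)\coloneqq\Pr(Z_j>x)$, define
\begin{align*}
r(w)&\coloneqq\sum_j\{R_j(w-B)-R_j(w+B)\},&
r^*(w)&\coloneqq\sup_{x\geq w}r(x),\\
g(w)&\coloneqq\max_jR_j(w-B)-\min_jR_j(w+B),&
g^*(w)&\coloneqq\sup_{x\geq w}g(x).
\end{align*}
We have $r\leq4$, $g\leq1$, and $\int_\R r=8B$. In Steps 2--4, $\chi$ is any
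of $\chi_0,\ldots,\chi_3$, and $O$ and $o$ refer to $w\to\infty$.

\medskip\noindent\emph{Step 2: A linear system.}
We show that
\begin{equation}
\sum_j\epsilon_j\int_0^1\chi(v)R_j(w-Q_\jb(v))\,dv=O\bigl(g(w)r(w)\bigr).
\label{eq:system}
\end{equation}
Take $w$ so large that $\max_jR_j(w-B)<a$, and put $s_0\coloneqq R_1(w)$.
Multiply (\ref{eq:master}), for $\phi=\mathbf{1}_{(w,\infty)}$, by
$\chi(h+s_0)$, integrate over $h$, and substitute $v=h+s$. The domain
becomes $0<s<\min(v,1-v)$. On it, $\chi(v-s+s_0)$ vanishes unless
$v\in[a,1-a]$. For such $v$, the condition $Q_j(1-s)+Q_\jb(v)>w$ means
$s<R_j(w-Q_\jb(v))$, up to one value of $s$. This in turn implies
$s<a\leq\min(v,1-v)$. Thus
\[
\sum_j\epsilon_j\int_a^{1-a}\int_0^{R_j(w-Q_\jb(v))}
\chi(v-s+s_0)\,ds\,dv=0 .
\]
Split the inner integral at $R_j(w)$. The piece from $0$ to $R_j(w)$
contributes exactly $R_j(w)\ip{\chi}{1}$, as we see by integrating in $v$
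first and using $|s-s_0|<a$. The other piece runs over an oriented interval
of length at most $r(w)$, on which $|s-s_0|\leq g(w)$. It therefore equals
$\chi(v)\{R_j(w-Q_\jb(v))-R_j(w)\}$, with error at most
$\|\chi'\|_\infty g(w)r(w)$. Adding the pieces gives (\ref{eq:system}).

\medskip\noindent\emph{Step 3: Integration.}
Integrate (\ref{eq:system}) over $(w,w')$ and let $w'\to\infty$. The right
side is absolutely integrable, and
$\int_w^\infty gr\leq g^*(w)\int_w^\infty r=o(g^*(w))$. On the left, for
$|q|\leq B$,
\[
\int_w^{w'}R_j(x-q)\,dx
=\int_w^{w'}R_j+qR_j(w)+G_j(w,q)-\int_{w'-q}^{w'}R_j,
\]
where $G_j(w,q)\coloneqq\int_0^q\{R_j(w-y)-R_j(w)\}\,dy$. The last integral
tends to zero uniformly in $q$. The case $\chi=\chi_0$ shows that
$\kappa(w)\coloneqq\lim_{w'\to\infty}\int_w^{w'}\sum_j\epsilon_jR_j$ exists.
For each of our $\chi$ we obtain
\begin{equation}
\ip{\chi}{1}\kappa+\ip{\chi}{d}(R_2-R_1)-\ip{\chi}{\tilde d}(R_4-R_3)
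+G_\chi=o(g^*),\label{eq:integrated}
\end{equation}
where
\[
G_\chi(w)\coloneqq\sum_j\epsilon_j\int_0^1\chi(v)G_j(w,Q_\jb(v))\,dv,
\qquad|G_\chi|\leq B\|\chi\|_1\,r .
\]

\medskip\noindent\emph{Step 4: Two inequalities.}
Taking $\chi_1$ and $\chi_2$ in (\ref{eq:integrated}) shows that $R_2-R_1$
and $R_4-R_3$ are $O(r)+o(g^*)$. Taking $\chi_0$ in (\ref{eq:system}) shows
that $R_1+R_2-R_3-R_4=O(r)$. So every difference of two $R_j$ is
$O(r)+o(g^*)$, and $g\leq Cr+o(g^*)$ for a constant $C$. Taking suprema over
$[w,\infty)$ gives $g^*\leq Cr^*+o(g^*)$, whence $g^*=O(r^*)$. Therefore
\begin{equation}
g\leq Cr+o(r^*).\label{eq:close}
\end{equation}

Next we check that $\ip{\chi_3}{1}\kappa\geq0$. This is clear in case (i).
In case (ii) we have $\ip{\chi_3}{1}>0$ and
$0\leq|d|-|\tilde d|\leq\sqrt c$. Hence
$\int_\R|\sum_j\epsilon_j\mathbf{1}_{\{Q_j(u)>x\}}|\,dx\leq2\sqrt c$ for
almost every $u$, and Fubini's theorem gives
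\[
\kappa(w)=\int_0^1\sum_j\epsilon_j(Q_j(u)-w)_+\,du .
\]
The integrand is nonnegative, because $x\mapsto(x-w)_+$ is convex and the
points $m\pm\tilde d$ lie between the points $m\pm d$. Writing
$G\coloneqq G_{\chi_3}$, we conclude from (\ref{eq:integrated}) that
\begin{equation}
G\leq o(r^*).\label{eq:negative}
\end{equation}

\medskip\noindent\emph{Step 5: Averaging near a peak.}
We contradict (\ref{eq:negative}) by averaging around points chosen in the
manner of P\'olya peaks (\citet{BGT87}, \S2.5). Fix $0<\delta\leq1$. From
here on, $o$ refers to $k\to\infty$ with $\delta$ fixed, and the constants
in $O$ depend on neither $k$ nor $\delta$.

Since $\theta=0$, the function $r(x)e^{\delta x/2}$ is unbounded. Choose
$w_k$ at which $r(x)\min(e^{\delta x/2},k)$ is at least half of its
supremum over $\R$. Then $r(w_k)e^{\delta w_k/2}\to\infty$, so
$w_k\to\infty$. Moreover
\[
r^*(x)\leq2r(w_k)e^{\delta(w_k-x)_+/2}\quad\text{for all }x\in\R,
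\]
because $r$ obeys this bound and the right side is nonincreasing.
Suppressing $k$, let
\[
\omega(x)\coloneqq e^{-\delta|x-w_k|},\qquad
\mu_j\coloneqq\E\omega(Z_j),\qquad\mu\coloneqq\sum_j\mu_j>0 .
\]
Then $r(w_k)\leq e^B\mu$, $\int\omega r\leq2Be^B\mu$, and
$\int\omega r^*\leq6r(w_k)/\delta\leq6e^B\mu/\delta$. For each fixed $x_0$,
$\int_{-\infty}^{x_0}\omega=\delta^{-1}e^{\delta(x_0-w_k)}=o(\mu)$ once
$w_k>x_0$. If $H$ is bounded and $H\leq\zeta r^*$ on $[x_0,\infty)$, with
$\zeta>0$, it follows that $\int\omega H\leq6e^B\zeta\mu/\delta+o(\mu)$.
By (\ref{eq:close}) and (\ref{eq:negative}), this applies to $H=g-Cr$ and to
$H=G$ with $\zeta$ arbitrarily small. Hence
\begin{equation}
\int\omega g\leq O(\mu)+o(\mu),\qquad\int\omega G\leq o(\mu).
\label{eq:averaged}
\end{equation}

We now compute $\int\omega G$ directly. From $\mu_j=\int\omega'R_j$ and
$|\omega'|=\delta\omega$, any two $\mu_j$ differ by at most
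$\delta\int\omega g$. So (\ref{eq:averaged}) gives
$\mu_j=\mu/4+O(\delta\mu)+o(\mu)$. Uniformly in $|q|\leq B$,
\[
\int_\R\omega(w)G_j(w,q)\,dw
=\int_0^q\E\Bigl[\int_{Z_j}^{Z_j+y}\omega\Bigr]dy
=\frac{q^2}2\mu_j+O(\delta\mu).
\]
Since $\sum_j\epsilon_jQ_\jb^2=2(d^2-\tilde d^2)$, we find
\[
\int\omega G=\frac\mu8\sum_j\epsilon_j\ip{\chi_3}{Q_\jb^2}
+O(\delta\mu)+o(\mu)=\frac\mu4+O(\delta\mu)+o(\mu).
\]
Compare with (\ref{eq:averaged}), divide by $\mu$, and let $k\to\infty$.
This gives $1/4\leq O(\delta)$, which is false for small $\delta$.
\end{proof}

\propfinite*
\begin{proof}
Let $f$ be the Fej\'er density with characteristic function
$\hat f(t)=(1-2N|t|)_+$. For $0\leq\alpha\leq\pi$ put
\[
f_\alpha(y)\coloneqq f(y)\bigl\{1+\tfrac12\cos y
+\tfrac12\cos(Ny+\alpha)\bigr\}\geq0 .
\]
Then $\hat f_\alpha(t)=\sum_kb_k\hat f(t-k)$, where $b_0=1$,
$b_{\pm1}=1/4$, $b_{\pm N}=e^{\mp i\alpha}/4$, and all other $b_k$ vanish.
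So $f_\alpha$ is a density, and its support is unbounded.

The joint law of the differences within a sample of size $n\leq N$ is
determined by the values of $\prod_{l=1}^n\hat f_\alpha(t_l)$ on
$\sum_lt_l=0$. There, a term $\prod_lb_{k_l}\hat f(t_l-k_l)$ vanishes unless
$|\sum_lk_l|<1/2$, that is, unless $\sum_lk_l=0$. Fewer than $N$ entries of
modulus at most one cannot cancel a nonzero multiple of $N$. So $N$ and $-N$
occur equally often among the $k_l$, and $\alpha$ drops out. The law of
$W_n$ is thus free of $\alpha$.

If $\hat f_{\alpha'}(t)=e^{ict}\hat f_\alpha(\pm t)$ for all $t$, then small
$t$ forces $c=0$, and $t=N$ forces $\alpha'=\alpha$. Different values of
$\alpha$ therefore give non-congruent variables.
\end{proof}

\section{Proofs for Section \ref{sec:bounded}\label{app:bounded}}

\propunimodal*
\begin{proof}
If $Y$ is symmetric, then $d$ is constant and part 2 of Lemma
\ref{lem:finish} applies. Let $Y$ be unimodal. By Theorem \ref{thm:main} we
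may assume that it is bounded. The essential supremum of $W_2$ is the
diameter of the support. After shifting, we may therefore assume that $Q$
and $\tilde Q$ both have limits $-b$ at $0$ and $b$ at $1$.

The function $Q$ is continuous, and is first concave and then convex. So it
is absolutely continuous on $[0,1]$, and its right derivative $q$ is
\emph{quasiconvex}: $q(y)\leq\max(q(x),q(z))$ whenever $x<y<z$. We show that
$\tilde Q$ is also absolutely continuous with a quasiconvex derivative.

Let $\tilde q$ be the almost-everywhere derivative of $\tilde Q$. Divide the
increments in Lemma \ref{lem:increments} by $h$ and let $h\to0$. This shows
that $q$ and $\tilde q$ have the same distribution. In particular
$\int\tilde q=2b$, so $\tilde Q$ is absolutely continuous. The two increment
functions at lag $h$ are now continuous on $[0,1-h]$ and have the same
distribution, so they have the same range.

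Fix $t$ such that $E\coloneqq\{\tilde q\leq t\}$ has measure $h\in(0,1)$.
The set $\{q\leq t\}$ is an interval of length $h$, over which $Q$ increases
by $\int_E\tilde q$. Hence some interval $F$ of length $h$ has
$\int_F\tilde q=\int_E\tilde q$, and so
\[
\int_{F\setminus E}(\tilde q-t)=\int_{E\setminus F}(\tilde q-t)\leq0 .
\]
As $\tilde q>t$ off $E$, the sets $E$ and $F$ agree up to a null set. Thus
every $\{\tilde q\leq t\}$ agrees up to a null set with an open, possibly
empty, interval $F_t$. These intervals are nested, and
$u\mapsto\inf\{t\in\mathbb{Q}:u\in F_t\}$ is a quasiconvex version of
$\tilde q$.

Now fix any $0<h<1$. Suppose that $q(u+h)>q(u)$ and $u<v<1-h$.
Quasiconvexity gives first $q(v+h)\geq q(u+h)>q(u)$, and then
$q(v)\leq q(v+h)$. So the derivative of $u\mapsto Q(u+h)-Q(u)$, once
positive, stays nonnegative. The maximum is therefore attained at an
endpoint:
\[
\max_u\{Q(u+h)-Q(u)\}=b+\max(Q_1(h),Q_2(h))=b+m(h)+|d(h)|.
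\]
The same holds for $\tilde Q$, and the two maxima agree. So
$|d|=|\tilde d|$, and part 1 of Lemma \ref{lem:finish} applies.
\end{proof}

\propgaps*
\begin{proof}
Let $T$ be independent of $A$ and confined to an interval of length one.
With $(a_0,a_1,a_2)=(0,1,3)$, the quantile function of $A+T$ satisfies
$Q_{A+T}((l+u)/3)=a_l+Q_T(u)$ for $l=0,1,2$ and $0<u<1$. Hence
\[
\Phi_{A+T}(\xi,\eta)=\tfrac13\bigl(e^{-i\xi/3}+e^{i\eta}
+e^{i\xi/3+3i\eta}\bigr)\Phi_T(\xi/3,\eta).
\]
By Lemma \ref{lem:increments}, replacing $T$ with a twin replaces $A+T$ with
a twin. To tell twins apart we use the third cumulant, whose absolute value
is preserved by congruence. For $A$ it equals $20/27$.

1. The variables $T$ and $1-T$ are twins. If $T$ has third cumulant
$\gamma\neq0$, then the two sums have third cumulants $20/27\pm\gamma$, and
these differ in absolute value.

2. For fixed $K$, the sums $\sum_{k=0}^K\sigma_k4^{-k}A_k$ are twins for all
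choices of $\sigma_0,\ldots,\sigma_K$. This follows by induction: such a sum
equals $\sigma_0(A_0+T)$, where $4T$ is a sum of the same kind with one term
fewer, and the support of $T$ has diameter less than
$3\sum_{k\geq1}4^{-k}=1$. The series converge uniformly, so the infinite
sums are twins as well. With $\sigma_0=1$ their third cumulants are
$\frac{20}{27}(1+\sum_{k\geq1}\sigma_k64^{-k})$. These numbers are positive
and distinct.
\end{proof}

\end{document}
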